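\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\sL}{\mathscr L}
\newcommand{\sD}{\mathscr D}

\title{Minimax estimates for abstract Neumann problems\\ by orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Zhuk and Nakonechnii on minimax
estimation for abstract Neumann problems with unrestricted inputs and boundary data.
Both coupled systems in that theorem are shown to describe one orthogonal projection
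in the space of observations. The minimax estimate and its error are read off from
this projection, as in the geometric proof of the Gauss--Markov theorem. No optimal
control problem is solved, and scalar and vector quantities are treated together.
The companion lower bound for ellipsoidal disturbances follows from the
Cauchy--Schwarz inequality. An example shows that the solvability proviso of the
theorem is not automatic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper we revisit minimax state estimation for the abstract Neumann problem
$N\varphi=B_1f_1$, $\delta\varphi=B_0f_0$. One may think of $N$ as an elliptic
operator and of $\delta$ as its conormal derivative. The pair $f=[f_0,f_1]$ is
unknown, and the state is seen only through $y(t)=C(t)\varphi+\eta(t)$, where $\eta$
is a centred noise with unknown correlation operator $R_\eta$. For a given operator
$V$, one looks for a kernel $U$ and a vector $c$ which minimise
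\begin{equation*}
\sup_{f\in G,\ R_\eta\in G_1}E\Bigl\|V\varphi-\int_0^TU(t)y(t)\,dt-c\Bigr\|^2 .
\end{equation*}
The main theorem of Zhuk and Nakonechnii~\cite[Theorem~4.4]{ZN} solves this problem
when $f$ is unrestricted and the noise has bounded mean energy. It expresses the
optimal error and the optimal estimate through two coupled boundary value problems.

Worst-case state estimation is a classical subject~\cite{BR,KV}. Functionals of
solutions of operator equations were estimated in~\cite{Nak}. For bounded $G$,
equations with a closed operator were treated by convex duality in~\cite{Zhuk}, and
mixed variational problems by reduction to optimal control in~\cite{PS}. The proof
in~\cite{ZN}, the only proof of that theorem known to us, also goes through optimal
control. It first takes $V$ scalar, obtains a minimiser by weak lower semicontinuity,
introduces Lagrange multipliers, and differentiates the Lagrangian with the help of a
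further adjoint problem. Repeated use of Green's formula then gives the error and the
estimate. A second argument, based on an inf--sup inequality, covers vector-valued $V$.

The proof below dispenses with this optimisation. All estimates with finite error
agree on noise-free observations, up to the constant $c$. Composing any of them with
the orthogonal projection onto the closure of those observations therefore gives one
and the same operator, and this operator has the least norm. The paper contains:
\begin{itemize}
\item a proof of~\cite[Theorem~4.4]{ZN} along these lines, for $V$ with values in any
Hilbert space (Theorem~\ref{t:main}); it includes the fact, not checked in~\cite{ZN},
that the optimal vector estimate has a square-integrable kernel;
\item direct proofs of the accompanying convergence result and of the lower bound for
ellipsoidal $G$ (Corollary~\ref{c:conv} and Theorem~\ref{t:bounded}).
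\end{itemize}

The tools are not new. Projecting an unbiased estimate onto the space of means is the
coordinate-free proof of the Gauss--Markov theorem, see Kruskal~\cite{Kruskal} and
Eaton~\cite{Eaton}. Our use of the closed graph theorem is the argument of Douglas'
factorisation lemma~\cite{Douglas}. The rank-one worst-case noise appears
in~\cite{ZN,PS}. Testing an estimate on one extremal element, as in
Theorem~\ref{t:bounded}, is customary in optimal recovery~\cite{MM}, and the minimax
property of ridge estimates goes back to Kuks and Olman~\cite{KO}. What we add is the
identification of the systems of~\cite{ZN} with a projection, in a form which needs no
closed range assumption.

Section~\ref{sec:neumann} recalls the facts about Neumann problems that we use, and
Section~\ref{sec:problem} sets up the estimation problem. The proofs are in
Section~\ref{sec:main}. Section~\ref{sec:example} works out an example, and
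Section~\ref{sec:conclusion} concludes.

\medskip\noindent
\textbf{Notation.} Hilbert spaces are real, $\sL(H_1,H_2)$ is the space of bounded
linear operators from $H_1$ to $H_2$, and $[x,y]$ is an ordered pair. We write
$H^\star$ for the dual of $H$ and $\langle\cdot,\cdot\rangle$ for the duality pairing.
A star on an operator means its Hilbert space adjoint, so the Riesz maps $\Lambda$
of~\cite{ZN} do not appear. Integrals of operator-valued functions are Bochner
integrals.

\section{Abstract Neumann problem}
\label{sec:neumann}

Let a Hilbert space $H_+$ be continuously embedded in a Hilbert space $H_0$ with inner
product $(\cdot,\cdot)_0$. Let $\gamma\in\sL(H_+,H_\partial)$ be onto, with kernel
dense in $H_0$, and let $a$ be a continuous coercive bilinear form on $H_+$. Write
$N\phi$ and $N^+\phi$ for the restrictions of $a(\phi,\cdot)$ and $a(\cdot,\phi)$ to
$\ker\gamma$. Let $H_+(N)$ and $H_+(N^+)$ consist of those $\phi\in H_+$ for which the
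respective functional belongs to $H_0$.

We need two standard facts~\cite{Aubin}. First, there are boundary operators $\delta$
and $\delta^+$ with values in $H_\partial^\star$ such that Green's formulae
\begin{equation}\label{eq:green}
a(\phi,\psi)=(N\phi,\psi)_0+\langle\delta\phi,\gamma\psi\rangle,\qquad
a(\psi,z)=(N^+z,\psi)_0+\langle\delta^+z,\gamma\psi\rangle
\end{equation}
hold for $\phi\in H_+(N)$, $z\in H_+(N^+)$ and $\psi\in H_+$. Second, for $g\in H_0$
and $h\in H_\partial^\star$ the \emph{abstract Neumann problem} $N\phi=g$,
$\delta\phi=h$ has exactly one solution, which depends continuously on $[g,h]$. The
same is true for $N^+$, $\delta^+$.

\section{Problem statement}
\label{sec:problem}

Let $F_0$, $F_1$, $H$, $H_V$ be Hilbert spaces, let $F:=F_0\times F_1$, and fix
$V\in\sL(H_0,H_V)$. The observations are
\begin{equation*}
y(t)=C(t)\varphi+\eta(t),\qquad 0<t<T,
\end{equation*}
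where
\begin{itemize}
\item $C\in L^2(0,T,\sL(H_0,H))$;\footnote{This is implicit in~\cite{ZN}: it is the
condition for the integral $B_T$ in~\eqref{eq:BT} to converge.}
\item $\eta$ is a centred random element of $L^2(0,T,H)$ whose correlation operator
$R_\eta$ lies in a nonempty bounded set $G_1$, that is,
$\sup_{G_1}\int_0^TE\|\eta(t)\|^2dt<\infty$;
\item $\varphi$ solves
\begin{equation}\label{eq:state}
N\varphi=B_1f_1,\qquad\delta\varphi=B_0f_0
\end{equation}
for some $f=[f_0,f_1]$ in a given set $G\subseteq F$, with
$B_0\in\sL(F_0,H_\partial^\star)$ and $B_1\in\sL(F_1,H_0)$.
\end{itemize}
We denote the solution of~\eqref{eq:state} by $Sf$, so that $S\in\sL(F,H_0)$.

\begin{definition}[\cite{ZN}]
A \emph{kernel} is a function $U\in L^2(0,T,\sL(H,H_V))$. The worst-case error of a
kernel $U$ and a vector $c\in H_V$ is given by
\begin{equation*}
\sigma^2(U,c):=\sup_{f\in G,\ R_\eta\in G_1}
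E\Bigl\|V\varphi-\int_0^TU(t)y(t)\,dt-c\Bigr\|^2 .
\end{equation*}
The \emph{minimax error} is $\hat\sigma:=\inf_{U,c}\sigma(U,c)$. If $[\hat U,\hat c]$
attains it, then $\int_0^T\hat U(t)y(t)\,dt+\hat c$ is a \emph{minimax estimate} of
$V\varphi$.
\end{definition}

\textbf{Our goal} is to find the minimax error and a minimax estimate for
\begin{equation}\label{eq:G1}
G_1=\Bigl\{R_\eta:\int_0^TE(Q(t)\eta(t),\eta(t))_H\,dt\le\gamma_T^2\Bigr\}.
\end{equation}
Here $\gamma_T>0$, and $Q$ is a bounded measurable function with values in $\sL(H,H)$
such that $Q(t)=Q^\star(t)\ge\alpha^2I$ for some $\alpha>0$.

\section{Main results}
\label{sec:main}

We first record three identities, and then apply them to unrestricted and to
ellipsoidal disturbances.

\subsection{Existence and representation of the minimax estimates}

Let $Y$ be $L^2(0,T,H)$ with the equivalent inner product
$(y_1,y_2)_Y:=\int_0^T(Qy_1,y_2)_H\,dt$. The function $C$ and a kernel $U$ define
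bounded operators
\begin{equation*}
\cC:H_0\to Y,\quad(\cC x)(t):=C(t)x,\qquad\quad
\cU:Y\to H_V,\quad\cU y:=\int_0^TU(t)y(t)\,dt .
\end{equation*}
With this inner product,
\begin{equation}\label{eq:BT}
\cC^\star y=\int_0^TC^\star(t)Q(t)y(t)\,dt,\qquad
B_T:=\int_0^TC^\star(t)Q(t)C(t)\,dt=\cC^\star\cC .
\end{equation}

\begin{proposition}\label{p:id}
If $N^+z=g\in H_0$ and $\delta^+z=0$, then
\begin{equation}\label{eq:dual}
(g,Sf)_0=(B_1f_1,z)_0+\langle B_0f_0,\gamma z\rangle\qquad\forall f\in F.
\end{equation}
For every kernel $U$ and every $c\in H_V$,
\begin{equation}\label{eq:risk}
\sigma^2(U,c)=\sup_{f\in G}\|(V-\cU\cC)Sf-c\|^2+\sup_{G_1}E\|\cU\eta\|^2 .
\end{equation}
If $G_1$ is given by~\eqref{eq:G1}, then
\begin{equation}\label{eq:noise}
\sup_{G_1}E\|\cU\eta\|^2=\gamma_T^2\|\cU\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:green}, both sides of~\eqref{eq:dual} equal $a(Sf,z)$. The estimation
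error is $(V-\cU\cC)Sf-c-\cU\eta$ and $E\,\cU\eta=0$, which gives~\eqref{eq:risk}.
Condition~\eqref{eq:G1} reads $E\|\eta\|_Y^2\le\gamma_T^2$, which gives ``$\le$''
in~\eqref{eq:noise}. For ``$\ge$'' take $\eta=\pm\gamma_Tu$, with a fair random sign
and any unit vector $u\in Y$.
\end{proof}

\subsubsection{Unbounded disturbances}

The theorem involves the subspace
\begin{equation*}
Z:=\{z\in H_+(N^+):\ (B_1f_1,z)_0=0,\ \langle B_0f_0,\gamma z\rangle=0\quad
\forall f_0\in F_0,\ f_1\in F_1\}.
\end{equation*}
Let $\sD_1$ be the set of kernels $U$ such that, for every $\ell\in H_V$, the solution
of
\begin{equation}\label{eq:adj}
N^+z=V^\star\ell-\int_0^TC^\star(t)U^\star(t)\ell\,dt,\qquad\delta^+z=0
\end{equation}
lies in $Z$. For $\ell\in H_V$ and $y\in Y$ consider the systems
\begin{equation}\label{eq:p}
\begin{aligned}
N^+z&=V^\star\ell-B_Tp,\qquad\delta^+z=0,\qquad z\in Z,\\
Np&=B_1\lambda_1,\qquad\delta p=B_0\lambda_0,
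\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:phi}
\begin{aligned}
N^+\hat p&=\int_0^TC^\star(t)Q(t)y(t)\,dt-B_T\hat\varphi,\qquad
\delta^+\hat p=0,\qquad\hat p\in Z,\\
N\hat\varphi&=B_1\mu_1,\qquad\delta\hat\varphi=B_0\mu_0,
\end{aligned}
\end{equation}
in which $\lambda_i,\mu_i\in F_i$ are also unknowns.

\begin{theorem}[{\cite[Theorem~4.4]{ZN}}]\label{t:main}
Let $G=F_0\times F_1$. Then $\sigma(U,0)<\infty$ if and only if $U\in\sD_1$, and in
that case
\begin{equation*}
\sigma^2(U,0)=\sup_{G_1}E\Bigl\|\int_0^TU(t)\eta(t)\,dt\Bigr\|^2 .
\end{equation*}
Suppose further that $\sD_1\ne\varnothing$, that $G_1$ is given by~\eqref{eq:G1}, and
that $p=p(\ell)$ solves~\eqref{eq:p} for each $\ell\in H_V$. Then there is a kernel
$\hat U$ such that
\begin{equation}\label{eq:main}
\min_{U,c}\sigma^2(U,c)=\sigma^2(\hat U,0)
=\gamma_T^2\sup_{\|\ell\|=1}(\ell,Vp)_{H_V},\qquad
\int_0^T\hat U(t)y(t)\,dt=V\hat\varphi ,
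\end{equation}
where the last equality holds whenever $\hat\varphi$ solves~\eqref{eq:phi}.
\end{theorem}

\begin{proof}
Let $X:=S(F)$ be the linear space of possible states. By~\eqref{eq:dual}, the solution
of $N^+z=g$, $\delta^+z=0$ lies in $Z$ exactly when $g\perp X$ in $H_0$.
In~\eqref{eq:adj}, \eqref{eq:p} and~\eqref{eq:phi} the right-hand side $g$ is
$(V-\cU\cC)^\star\ell$, $V^\star\ell-\cC^\star\cC p$ and
$\cC^\star(y-\cC\hat\varphi)$ respectively. Hence
\begin{align}
U\in\sD_1&\iff\cU\cC x=Vx\quad\forall x\in X,\label{eq:a}\\
p\text{ solves~\eqref{eq:p}}&\iff p\in X\text{ and }
(\cC p,\cC x)_Y=(\ell,Vx)_{H_V}\quad\forall x\in X,\label{eq:b}\\
\hat\varphi\text{ solves~\eqref{eq:phi}}&\iff\hat\varphi\in X\text{ and }
y-\cC\hat\varphi\perp\cC X.\label{eq:c}
\end{align}
A nonzero linear map has unbounded range. So, by~\eqref{eq:a}, the first supremum
in~\eqref{eq:risk} is infinite for $U\notin\sD_1$ and equals $\|c\|^2$ for
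$U\in\sD_1$. The second is finite because $G_1$ is bounded. This proves the first
assertion. By~\eqref{eq:noise}, it remains to take $c=0$ and minimise $\|\cU\|$ over
$\sD_1$.

Let $P$ be the orthogonal projection of $Y$ onto $M:=\overline{\cC X}$.
By~\eqref{eq:a}, all $\cU$ with $U\in\sD_1$ agree on $M$. Thus $W:=\cU P$ does not
depend on $U\in\sD_1$, and
\begin{equation}\label{eq:W}
W\cC x=Vx\quad\forall x\in X,\qquad\|W\|\le\|\cU\|\quad\forall U\in\sD_1 .
\end{equation}
The equation in~\eqref{eq:b} now says that $W^\star\ell-\cC p\perp\cC X$, and
$W^\star\ell=P\cU^\star\ell$ lies in $M$. So for $p,\hat\varphi\in X$ the two systems
are equivalent, respectively, to
\begin{equation}\label{eq:key}
\cC p=W^\star\ell\qquad\text{and}\qquad\cC\hat\varphi=Py .
\end{equation}
Applying $W$ gives $Vp=WW^\star\ell$ and $V\hat\varphi=Wy$. In particular,
$\sup_{\|\ell\|=1}(\ell,Vp)_{H_V}=\|W\|^2$. In view of~\eqref{eq:a}
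and~\eqref{eq:W}, this proves~\eqref{eq:main} once $W$ is shown to come from a kernel.

By~\eqref{eq:key}, the equation $\cC r=W^\star\ell$ is solvable for every $\ell$. Let
$J\ell$ be its unique solution in $(\ker\cC)^\perp$. The graph
$\{[\ell,r]:\cC r=W^\star\ell,\ r\perp\ker\cC\}$ of $J$ is a closed subspace, so
$J\in\sL(H_V,H_0)$ by the closed graph theorem. Then $W=J^\star\cC^\star$, and
by~\eqref{eq:BT} this operator has the kernel $\hat U(t):=J^\star C^\star(t)Q(t)$,
which is square-integrable because $C$ is.
\end{proof}

The convergence statement~\cite[Corollary~4.5]{ZN} can be read off from the same
operator $W$.

\begin{corollary}\label{c:conv}
Under the assumptions of Theorem~\ref{t:main}, let
$\lambda_{\min}(B_T):=\inf_{\|x\|_0=1}(B_Tx,x)_0$ be positive. Then
$\hat\sigma^2\le\gamma_T^2\|V\|^2/\lambda_{\min}(B_T)$. In particular,
$\hat\sigma\to0$ as $T\to\infty$ if $\lambda_{\min}(B_T)/\gamma_T^2\to\infty$.
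\end{corollary}

\begin{proof}
We have $\hat\sigma=\gamma_T\|W\|$, the operator $W$ vanishes on $M^\perp$, and
$\|W\cC x\|^2=\|Vx\|^2\le\|V\|^2\|\cC x\|_Y^2/\lambda_{\min}(B_T)$ for $x\in X$.
\end{proof}

\begin{remark}\label{r:solv}
As in~\cite{ZN}, the formulae~\eqref{eq:main} are stated under the proviso that $p$
and $\hat\varphi$ solve their systems. The construction of $W$ and the
equivalences~\eqref{eq:key} need only $\sD_1\ne\varnothing$. They show
that~\eqref{eq:p} is solvable exactly when $W^\star\ell\in\cC X$, and~\eqref{eq:phi}
exactly when $Py\in\cC X$. Both conditions hold if $\cC X$ is closed, and both can
fail otherwise (Section~\ref{sec:example}).
\end{remark}

\begin{remark}
If $\dim H_V<\infty$, then $W$ has a kernel by the Riesz theorem. The last paragraph of
the proof can then be omitted, and $Wy$ is a minimax estimate as soon as
$\sD_1\ne\varnothing$. For $H_V=\mathbb R$ it is the only one, since
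$\|\cU\|^2=\|W\|^2+\|\cU-W\|^2$ for $U\in\sD_1$ by Pythagoras' theorem.
\end{remark}

\subsubsection{Bounded disturbances}

The same identities give Theorem~4.7 and Corollary~4.8 of~\cite{ZN}, together with the
representation of the scalar estimate in Proposition~4.9 there. Let
\begin{equation}\label{eq:G0}
G=\{f:(Q_0f_0,f_0)_{F_0}+(Q_1f_1,f_1)_{F_1}\le1\},
\end{equation}
where the $Q_i$ are bounded and self-adjoint, and $Q_i\ge\beta_iI$ with $\beta_i>0$.
Define $B_0':H_\partial\to F_0$ by $(B_0'h,f_0)_{F_0}=\langle B_0f_0,h\rangle$. For
$g\in H_0$ consider the system
\begin{equation}\label{eq:q}
\begin{aligned}
N^+z&=g-\gamma_T^{-2}B_Tq,&\delta^+z&=0,\\
Nq&=B_1Q_1^{-1}B_1^\star z,\qquad&\delta q&=B_0Q_0^{-1}B_0'\gamma z .
\end{aligned}
\end{equation}

\begin{theorem}\label{t:bounded}
Let $G$ and $G_1$ be given by~\eqref{eq:G0} and~\eqref{eq:G1}. System~\eqref{eq:q} is
uniquely solvable. Write $q=p$ for $g=V^\star\ell$, and $q=\hat\varphi$ for
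$g=\gamma_T^{-2}\cC^\star y$. Then
\begin{equation}\label{eq:lower}
\hat\sigma^2\ge\sup_{\|\ell\|=1}(\ell,Vp)_{H_V}.
\end{equation}
If $H_V=\mathbb R$, then equality holds and $V\hat\varphi$ is a minimax estimate.
\end{theorem}

\begin{proof}
Give $F$ the inner product whose unit ball is $G$, and put $A:=\gamma_T^{-1}\cC S$.
By~\eqref{eq:dual}, $S^\star N^+z=[Q_0^{-1}B_0'\gamma z,\,Q_1^{-1}B_1^\star z]$
whenever $\delta^+z=0$. So~\eqref{eq:q} says that $q=S\lambda$ with
$\lambda=S^\star(g-\gamma_T^{-2}B_Tq)$, that is, with
$(I+A^\star A)\lambda=S^\star g$. Its unique solution is $q=\Pi g$, where
$\Pi:=S(I+A^\star A)^{-1}S^\star$.

For a kernel $U$ put $D:=(V-\cU\cC)S$. Since $G=-G$, \eqref{eq:risk}
and~\eqref{eq:noise} give
\begin{equation*}
\sigma^2(U,c)\ge\sigma^2(U,0)=\|D\|^2+\gamma_T^2\|\cU\|^2 .
\end{equation*}
Take $g=V^\star\ell$ with $\|\ell\|=1$. Then
$m:=(\ell,Vp)_{H_V}=(S^\star g,\lambda)_F=\|\lambda\|^2+\|A\lambda\|^2$, and by the
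Cauchy--Schwarz inequality
\begin{equation*}
m\le\|Vp\|=\|D\lambda+\gamma_T\,\cU A\lambda\|\le\sigma(U,0)\sqrt m .
\end{equation*}
This proves~\eqref{eq:lower}.

Finally, the kernel $U(t):=\gamma_T^{-2}V\Pi C^\star(t)Q(t)$ satisfies
$\cU y=V\hat\varphi$. For this kernel $\gamma_T\,\cU^\star\ell=A\lambda$ and
$D^\star\ell=S^\star g-A^\star A\lambda=\lambda$. If $H_V=\mathbb R$ and $\ell=1$, it
follows that $\sigma^2(U,0)=\|\lambda\|^2+\|A\lambda\|^2=m$.
\end{proof}

\section{Applications: averaging of repeated measurements}
\label{sec:example}

Take $H_+=H^1(0,1)$, $H_0=H=F_1=L^2(0,1)$, $\gamma\phi=[\phi(0),\phi(1)]$ and
$a(\phi,\psi)=\int_0^1(\phi'\psi'+\phi\psi)\,ds$. Let $B_0=0$, $B_1=I$,
$C(t)=Q(t)=I$ and $G=F$, and let $G_1$ be given by~\eqref{eq:G1}. The state equation
is $-\varphi''+\varphi=f_1$, $\varphi'(0)=\varphi'(1)=0$, so
\begin{equation*}
X=\{x\in H^2(0,1):x'(0)=x'(1)=0\}.
\end{equation*}
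This space is dense in $H_0$. Hence $M$ consists of the elements of $Y$ that are
constant in $t$, and $Py$ is the time average $\bar y:=T^{-1}\int_0^Ty(t)\,dt$. For any
$V$ the kernel $U(t)=V/T$ lies in $\sD_1$, and $Wy=\cU y=V\bar y$. By~\eqref{eq:W},
$V\bar y$ is a minimax estimate, and $\hat\sigma^2=\gamma_T^2\|V\|^2/T$.

By Remark~\ref{r:solv}, system~\eqref{eq:p} is solvable exactly when
$V^\star\ell\in X$, and~\eqref{eq:phi} exactly when $\bar y\in X$. Let $v$ be the
indicator function of $(0,\frac12)$. Take $V\varphi=(v,\varphi)_0$, $\ell=1$, and the
admissible noise $\eta(t)=\pm\gamma_TT^{-1/2}v$ with a fair random sign. Since
$v\notin X$, neither system has a solution, although $\sD_1\ne\varnothing$ and a
minimax estimate exists. So the existence of a minimiser does not imply that of the
multipliers $\lambda_0,\lambda_1$, contrary to a step of the proof in~\cite{ZN}. The
conditional statement of the theorem is not affected.

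The example also shows why Theorem~\ref{t:main} speaks of the existence of $\hat U$
and not of its uniqueness. Let $H_V=\mathbb R^2$ and $V\varphi=[(1,\varphi)_0,0]$, so
that $V^\star\ell\in X$ for all $\ell$. For $w\in M^\perp$ with $\|w\|_Y\le\|W\|$, the
estimate $\cU y:=[(1,\bar y)_0,(w,y)_Y]$ has its kernel in $\sD_1$, and
\begin{equation*}
\|\cU y\|^2\le\|W\|^2\bigl(\|Py\|_Y^2+\|y-Py\|_Y^2\bigr)=\|W\|^2\|y\|_Y^2 .
\end{equation*}
Each of these estimates is therefore minimax.

\section{Conclusion}
\label{sec:conclusion}

For unrestricted disturbances, the estimate of Zhuk and Nakonechnii is obtained by
projecting the data onto the closure of the noise-free observations and then applying
any unbiased estimate. Their two coupled systems reduce to the
equations~\eqref{eq:key}, from which both formulae of Theorem~\ref{t:main} follow at
once. The Neumann problem enters only through the solution operator $S$ and the
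identity~\eqref{eq:dual}. The proof therefore carries over to any well-posed linear
problem for which such an identity holds.

\end{document}
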